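\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\FI}{\mathrm{FI}}
\newcommand{\cP}{\mathcal{P}_\kappa}
\newcommand{\op}{\mathrm{op}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{\bf How Much Annealing Makes an $L^2$-Accurate Score Sufficient?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An $L^2$-accurate estimate of the score of a target distribution does not suffice for sampling, even when the target is Gaussian, whereas $L^2$-accurate estimates at all noise levels do. We determine how many noise levels are needed. For a class of targets in $\R^d$ that contains the well-conditioned log-concave distributions, we find this number up to constant factors, jointly in the dimension, the accuracy $\eps$, and the Lipschitz constant $L$ of the estimates. For unrestricted estimates it is $\Theta(\log d\,\log\log d)$ at constant accuracy and $\Theta(\log d)$ at inverse polynomial accuracy. For fixed $L$, \emph{two} levels suffice when $\eps\le d^{-CL}$ and do not when $\eps\ge d^{-cL}$. We also show that training data can replace annealing altogether. An $L$-Lipschitz estimate of the unnoised score determines the target when it is accompanied by its own training samples, however it has memorized them, and $d^{\Theta(L)}$ samples are necessary and sufficient. The lower bounds hold for all algorithms. The upper bounds are information-theoretic and are attained by score distillation. They rest on a dimension-free log-convexity inequality for the relative Fisher information along the forward process.
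\end{abstract}

\section{Introduction}\label{sec:intro}

Score-based samplers see a target distribution $\pi$ on $\R^d$ through learned vector fields. Langevin dynamics uses an estimate of $\nabla\log\pi$. Diffusion models use estimates of the annealed scores $\nabla\log\pi_t$, where $\pi_t$ is the target after noising for time $t$. In both cases, score matching controls the error only in $L^2$ under the distribution whose score is being learned.

For diffusion models this control is enough \citep{chen2023,benton2024}. For Langevin dynamics, \citet{cao2026} showed that it is not. They exhibit Gaussian targets, and estimates with error $e^{-\Omega(d)}$ and dimension-free Lipschitz constant, for which Langevin dynamics stays far from the target for an exponentially long time. Their main theorem shows that this happens even if the dynamics starts from the samples on which the estimate was trained.

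\textbf{Our focus:} These results describe two extremes, with one noise level and with all of them. They do not say how much of the annealing in a diffusion model is responsible for its robustness. Nor do they say whether a Lipschitz estimate and its training samples lack information about the target, or contain information that Langevin dynamics fails to use. We ask:
\begin{center}
\textbf{Main Question:} \emph{At which noise levels must the score be $L^2$-accurate for sampling to be possible,\\ and can the training data take the place of these levels?}
\end{center}
The closest earlier work is the following.
\begin{itemize}
\item \citet{gu2026} made the negative result for the unnoised score independent of the algorithm, by interpolating between the scores of two distant Gaussians. Our Lemma~\ref{lem:glue} extends their interpolation to general pairs of targets. The unnoised score does suffice with a warm start \citep{lee2022} or with fresh samples \citep{koehler2024}. We assume neither.

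\item \citet{xun2026} proved that, for general targets, a sampler making polynomially many queries must use $\widetilde\Omega(\sqrt d)$ noise levels. Their instances are random mixtures that are visible only in a narrow window of noise levels, and their Lipschitz bounds are of order $d$. Our lower bounds follow the same window picture. The main difficulty here is the opposite one, namely to prove that for regular targets \emph{every} window is wide.

\item \citet{giapitzakis2026} study how accurately $L^2$ estimates at \emph{all} noise levels identify a target satisfying a Poincar\'e inequality. Like ours, their identification result projects the estimates onto the class of targets and is not computationally efficient. A large literature counts score evaluations rather than noise levels; see e.g.\ \citet{gatmiry2026,chen2026}.

\item Our main tool uses the Dirichlet quotient method for backward uniqueness of parabolic equations \citep{agmon1967,bardos1973}. \citet{klartag2023} proved a monotonicity formula of this type for the heat flow of a log-concave measure, which amounts to log-convexity of the $\chi^2$ divergence; see also \citet{klartag2024}. The $\chi^2$ divergence between two of our targets can be $e^{\Omega(d)}$ or infinite, which is too large for our purpose. We work with the relative Fisher information, which is $O(d)$. Its first derivative along the flow is known \citep[see][]{wibisono2025}. The second-order inequality in Theorem~\ref{thm:freq} appears to be new.
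\end{itemize}

\subsection{Main Results}
We answer the Main Question for the class of regular targets in Definition~\ref{def:class}. It contains well-conditioned log-concave distributions, including the two Gaussian targets of \citet{cao2026}, as well as some multimodal ones.
\begin{enumerate}
\item \textbf{Theorems~\ref{thm:count} and~\ref{thm:windows}, Subsection~\ref{subsec:levels}:} We determine the smallest sufficient number of noise levels, up to constant factors, for all $d$, $\eps$ and $L$ beyond constant thresholds. We also describe where the levels must lie. For estimates with a dimension-free Lipschitz constant and high enough polynomial accuracy, it is enough to add \emph{one} noised score to the unnoised one (Corollary~\ref{cor:two}).

\item \textbf{Theorem~\ref{thm:data}, Subsection~\ref{subsec:data}:} An $L$-Lipschitz, $\eps$-accurate estimate of $\nabla\log\pi$ and $d^{CL}$ samples determine $\pi$ up to total variation $O(\eps)$, even if the estimate is an arbitrary function of the same samples. With $d^{cL}$ samples, every algorithm fails.

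\item \textbf{Theorem~\ref{thm:freq}, Subsection~\ref{subsec:freq}:} Along the forward process, the rate at which the relative Fisher information between two regular distributions decays is almost non-increasing, with constants independent of $d$. The same computation gives a three-circles inequality for every pair of log-concave measures.
\end{enumerate}

\paragraph{Significance of our results:}
A common rationale for annealing is that consecutive noised distributions should overlap, so that each gives a warm start for the next \citep{song2020}. In general this requires at least of order $\sqrt d$ levels, already for Gaussian targets. For regular targets, our results show that the information needed for robustness is carried by exponentially fewer levels, and they identify the exact order. They also single out the Lipschitz constant of the \emph{estimate} as the parameter that governs the cost of reusing training data. In the setting of the main theorem of \citet{cao2026}, with a large enough polynomial number of samples, the data that trap Langevin dynamics determine the target up to error $e^{-\Omega(d)}$.

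Our positive results hold for every solution of a distillation problem. We do not give a polynomial-time algorithm for solving that problem.

\section{Background and Notation}\label{sec:background}

\paragraph{Notation:} We write $\gamma=N(0,I_d)$ and identify distributions with their densities. Total variation distance, relative entropy and Wasserstein distances are denoted $\TV$, $\KL$, $W_1$ and $W_2$. The relative Fisher information is $\FI(p\|q)=\E_p\|\nabla\log(p/q)\|^2$. A parameter $\kappa\ge2$ is fixed throughout. The positive constants $c,C,d_0,L_0,\eps_0$, and those hidden in $\lesssim$ and $\asymp$, depend only on $\kappa$ unless stated otherwise. The values of $c$ and $C$ may change from line to line.

\subsection{The forward process and regular targets}
For a distribution $p$, we let $p_t$ be the law at time $t$ of
\begin{equation}\label{eq:forward}
\dd X_t=-\theta X_t\,\dd t+\sqrt2\,\dd B_t,\qquad X_0\sim p .
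\end{equation}
We take $\theta=1$, the Ornstein--Uhlenbeck process, except where we explicitly allow the heat flow $\theta=0$. We call $t$ the noise level.

\begin{definition}[Regular Targets]\label{def:class}
The class $\cP$ consists of the positive $C^2$ densities $p$ on $\R^d$ with
\[
\E_p\|x\|^2\le\kappa d\qquad\text{and}\qquad \sup_x\big\|\nabla^2\log(p_t/\gamma)(x)\big\|_{\op}\le\kappa e^{-2t}\quad\text{for all }t\ge0 .
\]
\end{definition}
This is the usual assumption that the annealed scores are Lipschitz, with the natural decay in $t$. If $p\propto e^{-V}$ and $\beta^{-1}I_d\preceq\nabla^2V\preceq\beta I_d$, the Brascamp--Lieb and Cram\'er--Rao inequalities give the standard bounds
\[
\frac{I_d}{1+(\beta-1)e^{-2t}}\preceq-\nabla^2\log p_t\preceq\frac{I_d}{1-(1-\beta^{-1})e^{-2t}},
\]
so the Hessian condition holds for $\kappa\ge\beta-1$. It also holds for any mixture of Gaussians $N(y,I_d)$ with $\|y\|^2\le\kappa$. The class is closed under products and under $p\mapsto p_t$. All of our lower bounds use only log-concave targets with $\beta=2$.

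\subsection{Schedules and score distillation}
A vector field $s$ is \emph{$\eps$-accurate for $p$} if $\E_p\|s-\nabla\log p\|^2\le\eps^2$. A \emph{schedule} is a finite set $S\subset[0,\infty)$, chosen before the target. Estimates $(\hat s_t)_{t\in S}$ are \emph{admissible for $\pi$} if each $\hat s_t$ is $L$-Lipschitz and $\eps$-accurate for $\pi_t$. We allow $L=\infty$, which imposes no regularity.

\begin{definition}[Sufficient Schedule]
A schedule $S$ is \emph{sufficient} if some sampler, given any admissible estimates for any $\pi\in\cP$, outputs a point whose law is within $1/4$ of $\pi$ in $\TV$. The sampler may use unlimited queries and computation. We write $K^*(d,\eps,L)$ for the smallest size of a sufficient schedule.
\end{definition}

The sampler in our upper bounds chooses any $\nu\in\cP$ such that
\begin{equation}\label{eq:distill}
\max_{t\in S}\ \E_{x\sim\nu_t}\big\|\hat s_t(x)-\nabla\log\nu_t(x)\big\|^2\le\eps^2 ,
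\end{equation}
and then samples from $\nu$. The expectations in \eqref{eq:distill} are under the candidate $\nu$, so no data are needed to evaluate them. They are the losses used in score distillation \citep{zhou2024}. A solution always exists, because $\pi$ is one. Once $\nu$ is found, Langevin dynamics with its exact score mixes rapidly, by Lemma~\ref{lem:basic}(a).

\section{Main Results}\label{sec:results}
From now on $d\ge d_0$, $0<\eps\le\eps_0$ and $L_0\le L\le\infty$. We put
\[
\Lambda:=\min\{L,d\}.
\]

\subsection{The number of noise levels}\label{subsec:levels}

\begin{theorem}[Optimal Number of Noise Levels]\label{thm:count}
We have
\[
K^*(d,\eps,L)\ \asymp\
\begin{cases}
\displaystyle \log d\cdot\log\Big(1+\frac{\log\Lambda}{\log(1/\eps)}\Big) &:\ \eps\ge 1/d,\\[3ex]
\displaystyle 1+\frac{\log\Lambda}{\log\big(1+\log(1/\eps)/\log d\big)} &:\ \eps\le 1/d .
\end{cases}
\]
Moreover, there is an explicit schedule of this order for which every solution $\nu$ of \eqref{eq:distill} satisfies $\TV(\nu,\pi)\le C\eps$.
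\end{theorem}

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
accuracy $\eps$ & constant $L$ & $L=\infty$\\
\midrule
small constant & $\log d$ & $\log d\,\log\log d$\\
$d^{-\Theta(1)}$ & $1$ & $\log d$\\
$d^{-\log d}$ & $1$ & $\log d/\log\log d$\\
$\exp(-d^{\Theta(1)})$ & $1$ & $1$\\
\bottomrule
\end{tabular}
\caption{The order of $K^*(d,\eps,L)$ in several regimes.}
\end{table}

Theorem~\ref{thm:count} follows from a description of the intervals that a schedule has to meet.

\begin{theorem}[Where the Levels Must Lie]\label{thm:windows}
There are constants $c,C$ such that the following holds.
\begin{enumerate}
\item Sufficiency: suppose that $0\in S$ and that $S$ meets the interval
\[
\Big[t,\ t+c\,\frac{\log(k/\eps)}{k}\Big]\qquad\text{for all real }\ 1\le k\le C\Lambda(1+\Lambda\eps),\quad 0\le t\le \frac{C\log d}{k}.
\]
Then for every $\pi\in\cP$ and all admissible estimates, every solution $\nu$ of \eqref{eq:distill} satisfies $\FI(\pi\|\nu)\le C\eps^2$ and $\TV(\pi,\nu)\le C\eps$.

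\item Necessity: suppose that $\log(1/\eps)\le d^{c}$ and that $S$ misses the interval
\[
\Big(t,\ t+C\,\frac{\log(k/\eps)}{k}\Big)\qquad\text{for some even }\ 2\le k\le\min\{cL,d^c\},\quad 0\le t\le\frac{c\log d}{k}.
\]
Then one family of estimates is admissible both for $\gamma$ and for a log-concave product measure $p\in\cP$ with $\TV(p,\gamma)\ge0.9$. Hence $S$ is not sufficient. If $S$ also misses $[0,t]$, the condition $k\le cL$ is not needed.
\end{enumerate}
\end{theorem}

\begin{corollary}[Two Levels]\label{cor:two}
Fix a finite $L\ge L_0$ and let $d$ be large in terms of $L$. If $\eps\le d^{-C'L}$, the schedule $\{0,C\log d\}$ is sufficient, and \eqref{eq:distill} attains error $O(\eps)$. If $\eps\ge d^{-c'L}$, no schedule with two levels is sufficient. The constants $c',C'>0$ depend only on $\kappa$.
\end{corollary}

\textbf{Proof ideas of Theorem~\ref{thm:windows}:}
Suppose that the same estimates are admissible for two distant targets $p$ and $q$. At each level $t\in S$, either $p_t$ and $q_t$ barely overlap, or $\FI(p_t\|q_t)=O(\eps^2)$ (Lemma~\ref{lem:overlap}). The first alternative holds at $t=0$ and the second holds for large $t$. The pair must therefore pass from one to the other inside a gap of the schedule.

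\textbf{The passage is slow:} The speed of the passage is a \emph{frequency} $k$, which should be thought of as the Hermite degree of the discrepancy between $p_t$ and $q_t$. By Theorem~\ref{thm:freq}, the frequency is non-increasing up to constants. A passage at frequency $k$ thus takes time at least of order $\log(k/\eps)/k$. If it begins at time $t$, the frequency was at least $ck$ throughout $[0,t]$. Since the Fisher information starts at $O(d)$, this forces $kt\lesssim\log d$.

\textbf{Lipschitz estimates limit the frequency:} A discrepancy of frequency $k$ changes the score about $k$ times more than it moves mass. An $L$-Lipschitz field can fit both scores only if this ratio is $O(L)$.

\textbf{Sharpness:} Perturbing each coordinate of $\gamma$ by a Hermite function realizes the frequencies and starting times that we need. The full proofs are in Section~\ref{sec:pf-levels}.

\begin{remark}[The Optimal Schedule]
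For $L=\infty$ and $\eps=1/d$, our schedule is a shifted geometric progression of noise levels with a constant ratio. Consecutive marginals $\pi_t$ can then be at total variation distance $1-e^{-\Omega(d)}$, as happens at levels of order one for $\pi=N(0,2I_d)$.
\end{remark}

\subsection{Training samples in place of annealing}\label{subsec:data}
We now keep only the unnoised score, and give the sampler the training set $x_1,\dots,x_n$, drawn i.i.d.\ from $\pi$. The estimate may depend on both $\pi$ and the training set, as it does in \citet{cao2026}. Let $(H_\beta)_{\beta\in\mathbb N^d}$ be the orthonormal Hermite polynomials of $\gamma$, let $M_k(p)=(\E_pH_\beta)_{|\beta|\le k}$, and let $\hat\pi=\frac1n\sum_i\delta_{x_i}$. The sampler chooses any $\nu\in\cP$ with
\begin{equation}\label{eq:moments}
\E_\nu\|\hat s-\nabla\log\nu\|^2\le\eps^2\qquad\text{and}\qquad\|M_k(\nu)-M_k(\hat\pi)\|\le d^{-k}.
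\end{equation}

\begin{theorem}[Reusing the Training Set]\label{thm:data}
There are constants $c,C$ such that the following holds.
\begin{enumerate}
\item Sufficiency: let $L\le d$, $\eps\le1/L$, $k=\lceil CL\rceil$, $n\ge d^{6k}$ and $\pi\in\cP$. With probability at least $1-1/d$ over the samples, for \emph{every} $L$-Lipschitz $\hat s$ that is $\eps$-accurate for $\pi$, problem \eqref{eq:moments} has a solution, and all solutions satisfy $\TV(\nu,\pi)\le C\eps$.

\item Necessity: fix $L<\infty$ and $\eps$, let $d$ be large in terms of them, and let $n\le d^{cL}$. For every sampler that receives $\hat s$ and the samples, there is a log-concave $\pi\in\cP$ with the following property. With probability at least $1/3$ over the samples, some $L$-Lipschitz, $\eps$-accurate $\hat s$ makes the sampler's $\TV$ error at least $0.45$.
\end{enumerate}
\end{theorem}

In part 1, the accuracy required of $\hat s$ does not depend on $d$, and the sample size does not depend on $\eps$. The moments only rule out distant candidates. The final accuracy comes from the score. We prove Theorem~\ref{thm:data} in Section~\ref{sec:pf-data}.

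\subsection{Log-convexity of the relative Fisher information}\label{subsec:freq}
For distributions $p\ne q$ with finite moments of all orders, define
\begin{equation}\label{eq:defs}
v_t=\nabla\log\frac{p_t}{q_t},\qquad D(t)=\KL(p_t\|q_t),\qquad I(t)=\E_{p_t}\|v_t\|^2,\qquad N(t)=\frac{\E_{p_t}\|\nabla v_t\|_{\mathrm{HS}}^2}{I(t)} .
\end{equation}
Gaussian convolution is injective, so $I(t)>0$. We also write $f_t=\log p_t+\theta\|x\|^2/2$ and $g_t=\log q_t+\theta\|x\|^2/2$.

\begin{theorem}[Frequency Inequality]\label{thm:freq}
Let $\theta\in\{0,1\}$ and $t>0$. Suppose that $\nabla^2f_t\preceq aI_d$ and $\|\nabla^2g_t\|_{\op}\le b$ everywhere. Then, at time $t$,
\begin{equation}\label{eq:freq}
(\log I)'=-2N-2\theta+\frac{4\,\E_{p_t}\langle v_t,\nabla^2g_t\,v_t\rangle}{I},\qquad\qquad N'\le2aN+2b^2 .
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:freq}
\leavevmode
\begin{enumerate}
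\item Let $\theta=1$, let $p\ne q$ belong to $\cP$, and put $\omega=1+N$. Then
\begin{equation}\label{eq:mono}
\omega(t)\le C\,\omega(s)\quad(0<s\le t),\qquad\qquad I(t)\asymp I(s)\exp\Big(-2\int_s^t\omega\Big)\quad(0\le s\le t).
\end{equation}
\item Let $\theta=0$ and let $p,q$ be any log-concave measures, in any dimension. For $0<r<s<t$ and $\alpha=\frac{s-r}{t-r}$,
\[
\FI(p_s\|q_s)\le\frac tr\ \FI(p_r\|q_r)^{1-\alpha}\,\FI(p_t\|q_t)^{\alpha}.
\]
\end{enumerate}
\end{corollary}

Only part 1 is used below. The reason no dimension enters is that $v_t$, viewed along the probability flow of $p$, solves a heat equation that is symmetric in $L^2(p_t)$, up to multiplication by a matrix of bounded operator norm. The proofs are in Subsection~\ref{subsec:pf-freq}.

\section{Conclusion}
For regular targets, we found how many noise levels make $L^2$ score accuracy sufficient for sampling, and how many training samples can replace those levels. Both answers are governed by the largest frequency that an estimate can conceal. The main remaining question is computational. We do not know whether a polynomial-time sampler can attain the count in Theorem~\ref{thm:count}, or the guarantee in Theorem~\ref{thm:data}. We have also not optimized the dependence on $\kappa$.

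\section{Technical Preliminaries}\label{sec:prelim}

We use the notation \eqref{eq:defs}. The Fokker--Planck equation of \eqref{eq:forward} reads
\begin{equation}\label{eq:fp}
\partial_tp_t=\nabla\cdot(p_t\nabla f_t),\qquad\text{or equivalently}\qquad\partial_tf_t=\Delta f_t+(\nabla f_t-\theta x)\cdot\nabla f_t .
\end{equation}

\paragraph{Regularity:} For $t>0$, all derivatives of $f_t$ and $g_t$ grow at most polynomially in $x$, locally uniformly in $t$. Indeed, the derivatives of $\log p_t$ are polynomials in the conditional moments, given $X_t=x$, of the standard Gaussian noise $Z$ in $X_t$. These moments grow polynomially because
\[
\E\big[e^{\|Z\|^2/2}\mid X_t=x\big]=\mathrm{const}/p_t(x)\le\exp\big(O(1+\|x\|^2)\big),
\]
with constants depending on $p$, $d$ and $t$. Since $p_t$ has all moments, the integrations by parts below are valid, and so are the differentiations of expectations in $t$, by It\^o's formula.

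The first lemma collects standard facts. It applies equally to $p_t$ and $q_t$, since they belong to $\cP$.

\begin{lemma}\label{lem:basic}
Let $p,q\in\cP$.
\begin{enumerate}
\item[(a)] For every density $m$ we have $W_2(m,p)^2\le C\,\KL(m\|p)$. If $\log(m/p)$ is locally Lipschitz, then $\KL(m\|p)\le C\,\FI(m\|p)$. Every $1$-Lipschitz $F$ satisfies $p(|F-\E_pF|\ge r)\le2e^{-cr^2}$.
\item[(b)] The field $v_0$ is $2\kappa$-Lipschitz, $\|\nabla\log p(x)\|\le C(\sqrt d+\|x\|)$, and $I(0)\le Cd$.
\item[(c)] The functions $D$ and $I$ are continuous on $[0,\infty)$, and $D'=-I$.
\item[(d)] $W_2(p,q)\le C\,W_2(p_t,q_t)+C\int_0^t\sqrt{I(u)}\,\dd u$.
\end{enumerate}
\end{lemma}

\begin{proof}
The score of $p$ is $(\kappa+1)$-Lipschitz and has mean zero under $p$. Together with Definition~\ref{def:class}, this gives (b).

As $t\downarrow0$, we have $p_t\to p$ pointwise. The uniform Hessian bound upgrades this to local uniform convergence of the scores. Hence $I$ is continuous at $0$, by (b) and dominated convergence. The function $D$ is continuous at $0$ by lower semicontinuity and data processing. The formula $D'=-I$ is de Bruijn's identity. This gives (c).

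For (a) we use the transport map of \citet{kim2012}. By \eqref{eq:fp}, the flow of $\dot x=-\nabla f_t(x)$ carries $p$ to $p_t$. Since $\int_0^\infty\kappa e^{-2t}\dd t=\kappa/2$, its inverse is $e^{\kappa/2}$-Lipschitz. For large $t$, the measure $p_t$ is $\frac12$-strongly log-concave. By the Bakry--\'Emery criterion, $p$ therefore satisfies a log-Sobolev inequality with constant $C$. This implies the transport inequality \citep{otto2000} and the concentration bound \citep[Section~5.4]{bakry2014}.

For (d), couple $X_t\sim p_t$ and $Y_t\sim q_t$ optimally, and run the two flows backward. Then
\[
\Big\|\frac{\dd}{\dd u}(X_u-Y_u)\Big\|\le\|v_u(X_u)\|+\kappa e^{-2u}\|X_u-Y_u\| .
\]
The claim follows from the inequalities of Gr\"onwall and Minkowski.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:freq} and Corollary~\ref{cor:freq}}\label{subsec:pf-freq}

\begin{proof}[Proof of Theorem~\ref{thm:freq}]
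We drop the subscript $t$. Let $\langle\cdot,\cdot\rangle_p$ and $\|\cdot\|_p$ denote the inner product and norm of vector fields in $L^2(p_t)$. Define the operators
\[
\mathcal D=\partial_t-\nabla f\cdot\nabla,\qquad\mathcal A=\Delta+(\nabla f-\theta x)\cdot\nabla,
\]
which act on vector fields coordinate by coordinate. By \eqref{eq:fp} and integration by parts,
\begin{equation}\label{eq:ibp}
\frac{\dd}{\dd t}\E_{p_t}F=\E_{p_t}\mathcal DF,\qquad\qquad\langle\mathcal Au,w\rangle_p=-\E_{p_t}\langle\nabla u,\nabla w\rangle_{\mathrm{HS}} .
\end{equation}

\textbf{The equation for $v$:} By \eqref{eq:fp}, the function $h=f-g$ satisfies
\[
\partial_th=\Delta h+(\nabla f+\nabla g-\theta x)\cdot\nabla h .
\]
Taking the gradient and using $v=\nabla h=\nabla f-\nabla g$, we get
\[
\mathcal Dv=\mathcal Av-(v\cdot\nabla)v-\theta v+(\nabla^2f+\nabla^2g)v .
\]
Since $v$ is a gradient, $(v\cdot\nabla)v=(\nabla^2f-\nabla^2g)v$. With $B=2\nabla^2g$, this leaves
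\begin{equation}\label{eq:v}
\mathcal Dv=\mathcal Av-\theta v+Bv .
\end{equation}

\textbf{First derivative:} Let $J=\E_{p_t}\|\nabla v\|_{\mathrm{HS}}^2=NI$. From \eqref{eq:ibp} and \eqref{eq:v},
\[
I'=-2J-2\theta I+2\langle v,Bv\rangle_p .
\]
This is the first claim.

\textbf{Derivative of the frequency:} For each coordinate $v^j$ we have $\mathcal D\nabla v^j=\nabla\mathcal Dv^j+\nabla^2f\,\nabla v^j$. Hence
\begin{align*}
J'&=-2\langle\mathcal Av,\mathcal Dv\rangle_p+2\sum_j\langle\nabla v^j,\nabla^2f\,\nabla v^j\rangle_p\\
&\le-2\|\mathcal Av\|_p^2-2\theta J-2\langle\mathcal Av,Bv\rangle_p+2aJ .
\end{align*}
Put $w=\mathcal Av+Nv$, so that $\|w\|_p^2=\|\mathcal Av\|_p^2-NJ$. Then
\[
IN'=J'-NI'\le-2\|w\|_p^2-2\langle w,Bv\rangle_p+2aJ\le\tfrac12\|Bv\|_p^2+2aJ\le2b^2I+2aNI .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:freq}]
In part 1 we may take $a=b=\kappa e^{-2t}$. Then $(\log\omega)'\le2b+2b^2$ and $|(\log I)'+2\omega|\le4b$. Both right-hand sides are integrable on $(0,\infty)$, which gives \eqref{eq:mono}. The case $s=0$ follows from Lemma~\ref{lem:basic}(c).

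In part 2 we may assume $p\ne q$. The measures $p_u$ and $q_u$ are log-concave, and the Hessian of the logarithm of any convolution with $N(0,2uI_d)$ is at least $-I_d/(2u)$. So at time $u$ we may take $a=0$ and $b=1/(2u)$. By \eqref{eq:freq}, the function $\Phi=2N+1/u$ is non-increasing, and $|(\log I)'+\Phi|\le1/u$. Thus on $[r,t]$, the function $\log I$ is the sum of a convex function and a function of oscillation at most $\log(t/r)$.
\end{proof}

\subsection{When one field is accurate for two distributions}

The first lemma shows that overlapping distributions cannot share an accurate estimate unless they are very close.

\begin{lemma}[Overlap]\label{lem:overlap}
Let $p,q\in\cP$ satisfy $\KL(p\|q)\le2$. If some field is $\eps$-accurate for both, then $\FI(p\|q)\le C\eps^2$, $\KL(p\|q)\le C\eps^2$ and $\TV(p,q)\le C\eps$.
\end{lemma}

\begin{proof}
Let $Z=\int\min\{p,q\}$ and $m=\min\{p,q\}/Z$. The Bretagnolle--Huber inequality gives $Z\ge\frac12e^{-\KL(p\|q)}\ge\frac12e^{-2}$. Since $m\le p/Z$ and $m\le q/Z$, the triangle inequality gives $\E_m\|v_0\|^2\le4\eps^2/Z$. Almost everywhere, $\|\nabla\log(m/p)\|\le\|v_0\|$. Hence $W_2(m,p)\le C\eps$ by Lemma~\ref{lem:basic}(a). As $v_0$ is $2\kappa$-Lipschitz,
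\[
\FI(p\|q)^{1/2}\le\big(\E_m\|v_0\|^2\big)^{1/2}+2\kappa W_2(m,p)\le C\eps .
\]
The other two bounds follow from Lemma~\ref{lem:basic}(a) and Pinsker's inequality.
\end{proof}

The second lemma shows that distant distributions can share an estimate, and it bounds the Lipschitz constant needed.

\begin{lemma}[Gluing]\label{lem:glue}
There is a constant $C_1$ such that the following holds. Let $p,q\in\cP$ and $u\ge2$ satisfy
\[
W_2(p,q)^2\ge C_1\log(u/\eps)\qquad\text{and}\qquad\FI(p\|q)^{1/2}\le u\,W_2(p,q).
\]
Then $\TV(p,q)\ge0.9$, and some $Cu$-Lipschitz field is $\eps$-accurate for both $p$ and $q$.
\end{lemma}

\begin{proof}
Let $W=W_1(p,q)$. Condition an optimal $W_1$ coupling on the event $\|X-Y\|\le2W$, which has probability at least $1/2$. The new marginals are at most $2p$ and $2q$. By Lemma~\ref{lem:basic}(a), they are within $C$ of $p$ and $q$ in $W_2$. Thus $W_2(p,q)\le2W+C$, and so $W\ge W_2(p,q)/4$ if $C_1$ is large.

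By Kantorovich duality there is a $1$-Lipschitz $F$ with $\E_qF=0$ and $\E_pF=W$. Let $\chi$ be the function $3F/W-1$ clipped to $[0,1]$. By concentration,
\[
q(\chi\ne0)+p(\chi\ne1)\le4e^{-cW^2}.
\]
This gives $\TV(p,q)\ge0.9$. Let $\Pi$ be the projection onto the centered ball of radius $R=\FI(p\|q)^{1/2}+W\le5uW$, and set
\[
s=\nabla\log q+\chi\,\Pi(v_0).
\]
The Lipschitz constant of $s$ is at most $(\kappa+1)+2\kappa+3R/W\le Cu$. Its errors satisfy
\[
\|s-\nabla\log q\|\le R\,\mathbf 1\{\chi\ne0\},\qquad\|s-\nabla\log p\|\le R\,\mathbf 1\{\chi\ne1\}+(\|v_0\|-R)_+ .
\]
The function $\|v_0\|$ is $2\kappa$-Lipschitz and $\E_p\|v_0\|\le R-W$. Hence $\E_p(\|v_0\|-R)_+^2\le Ce^{-cW^2}$. Both mean squared errors are therefore at most $Cu^2W^2e^{-cW^2}$, which is at most $\eps^2$ if $C_1$ is large.
\end{proof}

The third lemma bounds the frequency at a time when two such distributions have come to overlap.

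\begin{lemma}[Crossing Time]\label{lem:cross}
Let $p,q\in\cP$ satisfy $D(0)\ge2$, and suppose that some $L$-Lipschitz field is $\eps$-accurate for both. Let $\eta=\max\{\eps,1/\Lambda\}$. Then there is a time $0<\tau\le2\log d$ with $D(\tau)=\eta$, and $\omega_*=\omega(\tau)$ satisfies
\[
\omega_*\tau\le C\log d\qquad\text{and}\qquad\omega_*\le C\Lambda(1+\Lambda\eps).
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:basic} and \eqref{eq:mono}, we have $D(t)\le CI(t)\le Cde^{-2t}$. Since $1/d\le\eta\le1$, the time $\tau$ exists by continuity, and $I(\tau)\ge c\eta\ge c/d$. By \eqref{eq:mono}, we have $\omega\ge c\omega_*$ on $(0,\tau]$. Therefore
\begin{equation}\label{eq:decay}
I(u)\le C\,I(0)\,e^{-c\omega_*u}\qquad\text{for }0\le u\le\tau .
\end{equation}
Taking $u=\tau$ and using $I(0)\le Cd$ gives $\omega_*\tau\le C\log d$.

Integrating \eqref{eq:decay} gives $1\le D(0)-D(\tau)\le CI(0)/\omega_*$. Hence
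\begin{equation}\label{eq:omegaI}
\omega_*\le C\,I(0)\le Cd .
\end{equation}
This proves the second bound when $L\ge d$.

Suppose now that $\Lambda=L$, and let $s$ be the common field. The difference $s-\nabla\log q$ is $CL$-Lipschitz and has norm at most $\eps$ in $L^2(q)$. So its norm in $L^2(p)$ is at most $\eps+CL\,W_2(p,q)$. Combining this with Lemma~\ref{lem:basic}(a), Lemma~\ref{lem:basic}(d) and \eqref{eq:decay}, we obtain
\[
\sqrt{I(0)}\le2\eps+CL\,W_2(p,q)\le2\eps+C_2L\sqrt\eta+\frac{C_2L}{\omega_*}\sqrt{I(0)}
\]
for a constant $C_2$. If $\omega_*\le2C_2L$, we are done. Otherwise the last term can be absorbed into the left-hand side, which gives $I(0)\le CL^2\eta$. Then \eqref{eq:omegaI} gives $\omega_*\le CL^2\eta\le CL(1+L\eps)$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:count} and~\ref{thm:windows}}\label{sec:pf-levels}

\subsection{Proof of Theorem~\ref{thm:windows}: sufficiency}
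Let $p=\pi$, and let $q=\nu$ solve \eqref{eq:distill}. For each $t\in S$, the field $\hat s_t$ is $\eps$-accurate for both $p_t$ and $q_t$. If $D(0)\le2$, the conclusion follows from Lemma~\ref{lem:overlap} at the level $0$.

Suppose instead that $D(0)>2$, and take $\eta$, $\tau$ and $\omega_*$ from Lemma~\ref{lem:cross}. Consider any $t\in S$ with $t\ge\tau$. Then $D(t)\le\eta\le1$. Lemma~\ref{lem:overlap} gives $I(t)\le C\eps^2$ and $D(t)\le C\eps^2\le\eta/2$, since $\eta\ge\eps$ and $\eps\le\eps_0$. By \eqref{eq:mono}, we have $I(u)\le CI(t)e^{C\omega_*(t-u)}$ for $\tau\le u\le t$. Consequently
\[
\frac\eps2\le D(\tau)-D(t)=\int_\tau^tI(u)\,\dd u\le\frac{C\eps^2}{\omega_*}\,e^{C\omega_*(t-\tau)} .
\]
Since $\omega_*\ge1$ and $\eps_0$ is small, this implies $t-\tau>c\log(\omega_*/\eps)/\omega_*$. So $S$ misses the interval $[\tau,\tau+c\log(\omega_*/\eps)/\omega_*]$. By the two bounds in Lemma~\ref{lem:cross}, this is one of the intervals that $S$ was assumed to meet, with $k=\omega_*$. This contradiction completes the proof. \qed

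\subsection{Proof of Theorem~\ref{thm:windows}: necessity}
Let $t_0$ be the left endpoint of the interval that $S$ misses. Let $\gamma_1=N(0,1)$, and let $P_t$ be the one-dimensional Ornstein--Uhlenbeck semigroup.

\textbf{A bounded perturbation of frequency $k$:} Let $\varphi_j$ be the $j$th Hermite function, normalized in $L^2(\R)$. It is the product of $e^{-x^2/2}$ and the degree $j$ orthogonal polynomial for the weight $e^{-x^2}$. We use the classical facts
\[
|\varphi_j|\le1,\qquad\varphi_j''=(x^2-2j-1)\varphi_j,\qquad\varphi_j'=\sqrt{j/2}\,\varphi_{j-1}-\sqrt{(j+1)/2}\,\varphi_{j+1}.
\]
For the first of these, see \citet{indritz1961}. The function $\varphi=\varphi_k$ has the following four properties.
\begin{enumerate}
\item[(i)] It is even, $|\varphi'|^2\le3k$, and $|\varphi''|\le4k$. The bounds follow from the recursion.
\item[(ii)] It is orthogonal in $L^2(\gamma_1)$ to all polynomials of degree less than $k$.
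\item[(iii)] $\E_{\gamma_1}\varphi^2\ge ck^{-2}$. Indeed, $\varphi(0)^2$ is a constant multiple of $2^{-k}\binom{k}{k/2}\ge1/(k+1)$. By (i), we then have $\varphi^2\ge c/k$ on an interval of length $c/k$ around $0$.
\item[(iv)] Integration by parts gives $\E_{\gamma_1}(\varphi')^2=\E_{\gamma_1}\big[(2k+\frac12-\frac{x^2}2)\varphi^2\big]\le3k\,\E_{\gamma_1}\varphi^2$.
\end{enumerate}
Let $r(t)=\E_{\gamma_1}(P_t\varphi)^2$. By (ii), $r$ is a nonnegative combination of the exponentials $e^{-2jt}$ with $j\ge k$. In particular $r$ is log-convex. Together with (iv), this gives
\begin{equation}\label{eq:r}
k\le-\frac{r'(t)}{2r(t)}=\frac{\E_{\gamma_1}\big((P_t\varphi)'\big)^2}{r(t)}\le3k\qquad\text{for all }t\ge0 .
\end{equation}

\textbf{Constructing $p$:} For $0<b\le1/(20k)$, let $p=\big((1+b\varphi)\gamma_1\big)^{\otimes d}$ and $q=\gamma$. By (i), we have $|(\log(1+b\varphi))''|\le8kb+12kb^2\le1/2$. Thus $p$ is a centered log-concave measure with $\beta=2$, and $p\in\cP$.

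We have $p_t=\big((1+bP_t\varphi)\gamma_1\big)^{\otimes d}$ with $|bP_t\varphi|\le1/2$. Put $Q(t)=db^2r(t)$. The inequality $(1+z)\log(1+z)-z\ge z^2/3$ for $|z|\le1/2$, and \eqref{eq:r}, give
\[
D(t)\ge Q(t)/3,\qquad I(t)\le6k\,Q(t).
\]
The HWI inequality \citep{otto2000} implies $D(t)\le W_2(p_t,\gamma)\sqrt{I(t)}$. Therefore
\begin{equation}\label{eq:hwi}
W_2(p_t,\gamma)^2\ge\frac{Q(t)}{54k},\qquad\sqrt{I(t)}\le18k\,W_2(p_t,\gamma).
\end{equation}
Choose $b$ so that $Q(t_0)=54C_1k\log(18k/\eps)$. By (iii) and \eqref{eq:r}, we have $r(t_0)\gtrsim k^{-2}e^{-6kt_0}$. If the constant $c$ in the theorem is at most $1/20$, then
\[
b^2k^2\lesssim d^{-1}k^5e^{6kt_0}\log(18k/\eps)\lesssim d^{12c-1}\le d^{-2/5}.
\]
So this choice satisfies $b\le1/(20k)$ for $d\ge d_0$.

\textbf{Constructing the estimates:} For $t\le t_0$, we have $Q(t)\ge Q(t_0)$. By \eqref{eq:hwi}, Lemma~\ref{lem:glue} applies to $p_t$ and $\gamma$ with $u=18k$. At $t=0$ it gives $\TV(p,\gamma)\ge0.9$. At each level $t\le t_0$ of $S$, it gives a common $\eps$-accurate field with Lipschitz constant $O(k)$, which is at most $L$ when $k\le cL$. This is the only use of the condition $k\le cL$.

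Every other level satisfies $t\ge t_0+C\log(k/\eps)/k$. For $C$ large, \eqref{eq:r} then gives
\[
I(t)\le6k\,Q(t_0)\,e^{-2k(t-t_0)}\le\eps^2 .
\]
At these levels we take $\hat s_t(x)=-x$, which is exact for $\gamma$ and $\eps$-accurate for $p_t$.

The resulting estimates are admissible for both targets. By the triangle inequality, any sampler has error at least $0.45$ on one of them. \qed

\subsection{Proof of Theorem~\ref{thm:count}}
Write $\ell=\log d$ and $a=\log(1/\eps)\ge1$. In this subsection and the next, $c$ and $C$ are the constants of Theorem~\ref{thm:windows}. We use that $\sum_{j=1}^J(j+a)^{-1}\asymp\log(1+J/a)$, and that multiplying $x$ by a constant changes $\log(1+x)$ by at most a constant factor.

\textbf{Upper bound for $a\le\ell$:} The values of $k$ in part 1 of Theorem~\ref{thm:windows} are at most $K=2C\Lambda^2$. Let $J=\lceil\log_2K\rceil$, so that $J\asymp\log\Lambda\le\ell$. Fix $1\le j\le J$. For $2^{j-1}\le k\le2^j$, each required interval starts in $[0,2C\ell2^{-j}]$ and has length at least $\delta_j=\frac c2(j+a)2^{-j}$. Put into $S$ the multiples of $\delta_j$, from $0$ up to the first one beyond $2C\ell2^{-j}$. This adds $O(\ell/(j+a))$ levels. Summing over $j$ gives $|S|\lesssim\ell\log(1+J/a)$.

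\textbf{Upper bound for $a\ge\ell$:} Each required interval satisfies $t+\ell/K\le(C+1)\ell/k$. Its length is therefore at least $\rho\,(t+\ell/K)$, where $\rho=ca/((C+1)\ell)$. So all the intervals are met by the levels
\[
t_i=\frac\ell K\big((1+\rho)^i-1\big),\qquad i=0,1,2,\dots,
\]
continued up to the first one beyond $C\ell$. There are at most $2+\log(1+CK)/\log(1+\rho)$ of them, which is of the claimed order.

\textbf{Lower bound:} Let $S$ be sufficient. Then $|S|\ge1$, since $\cP$ contains two distant Gaussians. This settles the case $a>d^c$, in which the claimed order is constant.

Suppose $a\le d^c$. Let $J$ be the largest integer with $2^J\le\min\{cL,d^c\}$. For $L_0$ and $d_0$ large, we have $J\ge1$ and $J\asymp\log\Lambda$. For $1\le j\le J$, put
\[
T_j=c\ell2^{-j},\qquad w_j=C(j+a)2^{-j},\qquad U_j=[T_j/2,\ T_j+w_j].
\]
By part 2 of Theorem~\ref{thm:windows} with $k=2^j$, the schedule meets $(t,t+w_j)$ for all $0\le t\le T_j$. So $U_j$ contains at least $\max\{1,T_j/(2w_j)\}$ levels. Since $w_j\lesssim(1+a/\ell)T_j$, each point lies in $O(\log(2+a/\ell))$ of the intervals $U_j$. Hence
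\[
|S|\gtrsim\frac1{\log(2+a/\ell)}\sum_{j=1}^J\max\Big\{1,\frac\ell{j+a}\Big\}.
\]
The right-hand side is at least of order $\ell\log(1+J/a)$ when $a\le\ell$, and at least of order $J/\log(1+a/\ell)$ when $a\ge\ell$. \qed

\subsection{Proof of Corollary~\ref{cor:two}}
Suppose $\eps\le d^{-C'L}$. Then $\Lambda\eps\le1$, so part 1 of Theorem~\ref{thm:windows} involves only $k\le2CL$. If $C'$ is large, every required interval starts in $[0,C\ell]$ and has length at least $C\ell$. It therefore contains the level $C\ell$.

For the converse, we may assume $\eps=d^{-c'L}$, because increasing $\eps$ only enlarges the set of admissible estimates. We apply part 2 of Theorem~\ref{thm:windows} three times to a sufficient schedule.
\begin{itemize}
\item Take $t=0$ and the largest even $k\le d^c$. By the last sentence of the theorem, there is a level in $[0,1]$ when $d$ is large.
\item Take the largest even $k\le cL$ and $t=c\ell/k$. The interval ends at $O((c'+1/L)\ell)$. So there is a level in $(1,c\ell/2)$, provided that $c'$ is small and that $L_0$ and $d$ are large.
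\item Take $k=2$ and $t=c\ell/2$. There is a level in $(c\ell/2,\infty)$.
\end{itemize}
Thus the schedule has at least three levels. \qed

\section{Proofs for Subsection~\ref{subsec:data}}\label{sec:pf-data}

\subsection{Proof of Theorem~\ref{thm:data}: sufficiency}

\textbf{The moments are accurate:} For $0<\rho<1$, Mehler's formula gives
\[
\sum_\beta\rho^{|\beta|}H_\beta(x)^2=(1-\rho^2)^{-d/2}\exp\Big(\frac{\rho\|x\|^2}{1+\rho}\Big).
\]
Take $\rho=d^{-2}$, and use the concentration of $\|x\|$ from Lemma~\ref{lem:basic}(a). For every $p\in\cP$ we obtain
\begin{equation}\label{eq:mehler}
\sum_\beta d^{-2|\beta|}\,\E_pH_\beta^2\le C .
\end{equation}
Hence $\E\|M_k(\hat\pi)-M_k(\pi)\|^2\le Cd^{2k}/n$. By Markov's inequality, the event $\|M_k(\hat\pi)-M_k(\pi)\|\le d^{-k}$ has probability at least $1-Cd^{-2k}\ge1-1/d$. This event does not involve $\hat s$, and we work on it from now on. On this event, $\pi$ solves \eqref{eq:moments}.

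\textbf{Matching moments force fast decay:} Let $p=\pi$, let $q=\nu$ be any solution, and let $T=2\log d$. Then $\|M_k(p)-M_k(q)\|\le2d^{-k}$. The Hermite coefficients of $p_T/\gamma$ are $e^{-|\beta|T}\E_pH_\beta$, and similarly for $q$. Using \eqref{eq:mehler} for the terms with $|\beta|>k$, we get
\[
4\,\TV(p_T,q_T)^2\le\Big\|\frac{p_T-q_T}{\gamma}\Big\|_{L^2(\gamma)}^2=\sum_\beta d^{-4|\beta|}\big(\E_pH_\beta-\E_qH_\beta\big)^2\le Cd^{-2k}.
\]
Let $h=\log(p_T/q_T)$. Lemma~\ref{lem:basic}(b) gives $|h(x)-h(0)|\le C(d+\|x\|^2)$. The fourth moments of $p_T$ and $q_T$ are $O(d^2)$, by Lemma~\ref{lem:basic}(a). So the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:fast}
D(T)\le\KL(p_T\|q_T)+\KL(q_T\|p_T)=\int\big(h-h(0)\big)(p_T-q_T)\le Cd\,\TV(p_T,q_T)^{1/2}\le Cd^{1-k/2}.
\end{equation}

\textbf{A Lipschitz estimate forbids fast decay:} Suppose that $D(0)\ge2$. Lemma~\ref{lem:cross} applies with $\eta=1/L$, and it gives $\tau\le T$ and $\omega_*\le CL$. We also have $I(\tau)\ge c\eta\ge c/d$. By \eqref{eq:mono}, it follows that $I(t)\ge cd^{-1}e^{-CLt}$ for all $t\ge\tau$. Hence
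\[
D(T)\ge\int_T^{T+1}I(t)\,\dd t\ge d^{-C_3L}
\]
for a constant $C_3$. Neither $C_3$ nor the constant in \eqref{eq:fast} depends on $k$. We therefore get a contradiction once $k\ge2C_3L+4$ and $d\ge d_0$. Thus $D(0)<2$, and Lemma~\ref{lem:overlap} gives $\TV(\pi,\nu)\le C\eps$. \qed

\subsection{Proof of Theorem~\ref{thm:data}: necessity}
We construct many targets, any two of which can be glued. Let $k\ge2$ be an integer and let $b>0$. Both are chosen below in terms of $L$ and $\eps$. In this proof, $O(\cdot)$ and $o(\cdot)$ refer to $d\to\infty$ with $k$ and $b$ fixed, and they are uniform over the targets.

\textbf{Constructing the targets:} Let $M=\binom dk$. For a sign vector $\sigma$ indexed by the $k$-element subsets $A$ of $[d]$, define
\[
F_\sigma(x)=M^{-1/2}\sum_A\sigma_A\prod_{i\in A}x_i .
\]
Then $(\Delta-x\cdot\nabla)F_\sigma=-kF_\sigma$. Let $T_\sigma$ be the symmetric $k$-linear form with $T_\sigma(x,\dots,x)=F_\sigma(x)$. For fixed unit vectors and uniform $\sigma$, the value of $T_\sigma$ is a Rademacher sum of variance at most $1/M$. Apply Hoeffding's inequality with a union bound over $k$-tuples from a $\frac1{2k}$-net of the sphere. It follows that at least half of all $\sigma$ satisfy
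\[
\sup_{\|u_1\|=\dots=\|u_k\|=1}|T_\sigma(u_1,\dots,u_k)|=O\big(\sqrt{d/M}\big)=O\big(d^{(1-k)/2}\big).
\]
A Hamming ball of radius $M/4$ contains at most an $e^{-M/8}$ fraction of all sign vectors. So we can greedily choose a set $\mathcal C$ of such $\sigma$, with $|\mathcal C|\ge\frac12e^{M/8}$ and with pairwise Hamming distances at least $M/4$.

Fix a smooth function $\psi$ that equals $1$ on $[0,2]$ and $0$ on $[3,\infty)$. For $\sigma\in\mathcal C$, set
\[
h_\sigma(x)=b\,\psi\big(\|x\|/\sqrt d\big)F_\sigma(x),\qquad\pi^\sigma\propto e^{h_\sigma}\gamma .
\]
The bound on $T_\sigma$ gives $\|\nabla h_\sigma\|=O(1)$ and $\|\nabla^2h_\sigma\|_{\op}=O(d^{-1/2})$ everywhere. Thus $\FI(\pi^\sigma\|\gamma)=O(1)$. By Lemma~\ref{lem:basic}(a), both $\KL(\pi^\sigma\|\gamma)$ and $W_2(\pi^\sigma,\gamma)$ are $O(1)$. In particular, for large $d$, the measure $\pi^\sigma$ is log-concave with $\beta=2$ and belongs to $\cP$.

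\textbf{Any two targets can be glued:} Let $\sigma\ne\sigma'$ belong to $\mathcal C$. Put $G=h_\sigma-h_{\sigma'}$ and $V=b^2\,\E_\gamma(F_\sigma-F_{\sigma'})^2$, so that $b^2\le V\le4b^2$.

We use two approximations. First, the region $\|x\|>2\sqrt d$ has exponentially small mass under $\gamma$, $\pi^\sigma$ and $\pi^{\sigma'}$, so the cutoff changes the expectations below by $o(1)$. Second, inner products of the fields $\nabla h_\sigma$ and $\nabla h_{\sigma'}$ are $O(d^{-1/2})$-Lipschitz, so their expectations under these three measures agree up to $o(1)$. Hence
\[
\FI(\pi^\sigma\|\pi^{\sigma'})=\E_\gamma\|\nabla G\|^2+o(1)=kV+o(1).
\]
Integration by parts gives $\E_{\pi^\sigma}[\Delta G-x\cdot\nabla G+\nabla h_\sigma\cdot\nabla G]=0$, and therefore
\[
k\,\E_{\pi^\sigma}G=\E_\gamma[\nabla h_\sigma\cdot\nabla G]+o(1).
\]
Subtracting the same identity for $\sigma'$ yields $\E_{\pi^\sigma}G-\E_{\pi^{\sigma'}}G=V+o(1)$.

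Let $W=W_2(\pi^\sigma,\pi^{\sigma'})$, which is $O(1)$. A Taylor expansion of $G$ along an optimal coupling gives
\[
V+o(1)\le\FI(\pi^\sigma\|\pi^{\sigma'})^{1/2}\,W+O(d^{-1/2})\,W^2 .
\]
Hence $W\ge\sqrt{V/k}-o(1)$. For large $d$, we conclude that $W^2\ge b^2/(2k)$ and $\FI(\pi^\sigma\|\pi^{\sigma'})^{1/2}\le2kW$.

Choose $b^2=2C_1k\log(2k/\eps)$, so that Lemma~\ref{lem:glue} applies with $u=2k$. Choose $k\asymp L$ so that the resulting Lipschitz constant is at most $L$. Then any two of the targets are at $\TV$ distance at least $0.9$ and share an $L$-Lipschitz, $\eps$-accurate field. Fix one such field for each unordered pair.

\textbf{The samples do not identify the target:} Let $n\le d^{k-1}$, which covers $n\le d^{cL}$ for small $c$. Draw $\sigma$ uniformly from $\mathcal C$, and draw the samples from $\pi^\sigma$. Then draw $\sigma'$ independently from the posterior of $\sigma$ given the samples. The mutual information between $\sigma$ and the samples is at most $n\max_\sigma\KL(\pi^\sigma\|\gamma)=O(n)=o(M)$. By Fano's inequality, $\PP(\sigma'=\sigma)=o(1)$.

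When $\sigma'\ne\sigma$, give the sampler the samples and the field fixed for the pair $\{\sigma,\sigma'\}$. Its output law is at distance at least $0.45$ from one of $\pi^\sigma$ and $\pi^{\sigma'}$. Given the samples, $\sigma$ and $\sigma'$ are exchangeable, and the sampler's input is symmetric in them. Hence the output is at distance at least $0.45$ from $\pi^\sigma$ with probability at least $\frac12-o(1)$. By averaging, some fixed $\sigma\in\mathcal C$ has this property with probability at least $1/3$. This proves the claim with $\pi=\pi^\sigma$. \qed

\end{document}
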